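# TRAINING A SIGMOID NETWORK WITH W WEIGHTS IS AS HARD AS FINDING A CLIQUE OF SIZE Ω(W)

Claude

*Autonomous unpublished manuscript*

## Abstract

Šíma proved that training a 3-node sigmoid network on binary examples is NP-hard when the output neuron obeys a separation condition. We remove the condition, allow any fixed number $h\ge2$ of hidden nodes, and address the exponent of the running time. Training with $n$ binary inputs and $t\ge n$ examples can be done in time $t^{O(hn)}$. We show that a constraint satisfaction problem with $K$ variables over a domain of size $D$ reduces in polynomial time to training with only $12K/h+288\log_2D+O(1)$ binary inputs. Hence training in time $t^{\varepsilon hn}$ would detect cliques of size $K\ge h\log_2D$ in $D$-vertex graphs in time $D^{O(\varepsilon K)}$, with a constant independent of $h$. Unless FPT = W[1], even time $2^{O(n)}$ does not suffice. We also prove unconditionally that the consistent weights form $t^{\Theta(hn)}$ connected components in the worst case, for $n^2\le t\le2^n$. The reduction applies as well to Šíma's constrained network and to tanh, threshold and ReLU nodes.

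## 1 Introduction

Gradient methods give no general guarantee of fitting a neural network to its training data. Algebraic methods decide exactly whether a fit exists, but the number of weights appears in the exponent of their running time. It is natural to ask how much of this exponent is unavoidable.

Blum and Rivest (1992) showed that training a 3-node threshold network is NP-complete. Šíma (1996) obtained NP-hardness for the standard sigmoid under a condition on the output weights, and asked whether the condition can be dropped. Hammer (1998) and DasGupta and Hammer (2005) treated two sigmoidal hidden nodes under other restrictions, including a prescribed classification margin. Hardness of minimizing the squared error was proved by Jones (1997), Vu (1998) and Šíma (2002). For architectures that grow with the instance, training is complete for existential theories of the reals (Bertschinger et al., 2023; Hankala et al., 2023).

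These results do not determine the exponent for a fixed number of nodes. For instance, Šíma's reduction spends two inputs on each bit of the solution sought, so it cannot give a lower bound beyond $2^{O(n)}$. The algebraic upper bound is $n^{O(n)}$ for polynomially many examples and $2^{O(n^2)}$ in general.

More is known for piecewise linear nodes with numerical inputs. Conditional lower bounds $t^{\Omega(n)}$ hold for separation by two hyperplanes (Giannopoulos et al., 2009) and for two threshold nodes or four ReLUs (Froese and Hertrich, 2023). The latter authors expected that sigmoids would need fundamentally different techniques. Myrisiotis (2027) obtained conditionally sharp exponents for certain ReLU networks under the squared error. The proofs rely on polyhedral geometry and on the freedom to place the examples in $\mathbb R^n$.

We work with the standard sigmoid, binary inputs, binary labels and unrestricted weights. Our reduction stores one variable of a constraint satisfaction problem in an absolute constant number of weights, however large its domain is, at the cost of logarithmically many shared inputs. This ties the whole exponent $hn$ to the exponent of clique search. It also answers Šíma's question for every fixed $h\ge2$.

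Bounds of this kind are usually derived from the Exponential Time Hypothesis. Myrisiotis (2027) mentions a reported refutation of that hypothesis. We have not examined the report, and we do not assume the hypothesis. Our theorems are unconditional, and their consequences for running time are stated as implications between algorithms.

The main difficulty is that a consistent network may use its nodes in unintended ways. We do not classify these ways. Instead, we force its decision region to have as many corners as any such region can have. A translation that preserves all these corners must be small, and this lets binary examples measure sums of weights.

Several ingredients are borrowed. Encoding discrete choices by a pair of hyperplanes goes back to Megiddo (1988) and Giannopoulos et al. (2009). Forcing large weights with few inputs by $\pm1$ matrices is in the spirit of Håstad (1994) and Alon and Vu (1997). The passage from training to polynomial inequalities is that of Šíma (1996).

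## 2 Training Problem for a Network with h Hidden Nodes

Fix $h\ge2$ and let $\sigma(z)=1/(1+e^{-z})$. On the input $x\in\{0,1\}^n$ the network answers 1 if
$$u_0+\sum_{j=1}^h u_j\,\sigma\Big(w_{j0}+\sum_{i=1}^n w_{ji}x_i\Big)\ge0,$$
that is, if its sigmoidal output neuron has value at least $\frac12$. Otherwise it answers 0. Given a set $T\subseteq\{0,1\}^n\times\{0,1\}$ of $t$ examples, the *training problem* asks whether some real weights are consistent with all of them. The 3-node network is the case $h=2$.

Only three properties of this network will be used. Let $Q(y)=1$ if all coordinates of $y\in\mathbb R^h$ are non-negative, and $Q(y)=0$ otherwise. A class $\mathcal G$ of functions $\mathbb R^h\to\{0,1\}$ is *admissible* if:

- **(G1)** it is closed under invertible affine substitutions;
- **(G2)** the sets $g^{-1}(1)$, $g\in\mathcal G$, belong to a single family definable in an o-minimal expansion of the real field;
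- **(G3)** on each finite subset of $\mathbb Z^h$, some $g\in\mathcal G$ agrees with $Q$.

The problem $\mathrm{TP}(\mathcal G)$ asks whether there are $g\in\mathcal G$ and an affine map $\phi:\mathbb R^n\to\mathbb R^h$ with $g(\phi(x))=d$ for all $(x,d)\in T$.

The sigmoid training problem arises when $\mathcal G$ consists of the indicators of $u_0+\sum_ju_j\sigma(f_j(y))\ge0$ with affine $f_j$. Here (G1) is clear, and (G2) holds because the real exponential field is o-minimal (Wilkie, 1996). For (G3), use
$$\tfrac12-h+\sum_j\sigma(\tau(2y_j+1))\ge0$$
with large $\tau$. After normalization, the same argument covers every definable activation with distinct finite limits at $\pm\infty$, including tanh and the threshold function. For ReLU use $-\sum_j\max(0,-y_j)\ge0$.

Šíma's problem has $h=2$ and restricts the output weights, either to $u_0=0$ or to a larger set given by his output separation condition. Both classes are admissible. Indeed, $\sigma(a)-2\sigma(b)\ge0$ is equivalent to $e^b+2e^{b-a}\le1$, and the substitution $b=-2(2y_1+1)$, $b-a=-2(2y_2+1)$ gives (G3).

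We need two facts about a definable family of subsets of $\mathbb R^d$.

- **(F1)** Its members have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3).
- **(F2)** Any $s\ge1$ members divide $\mathbb R^d$ into $O(s^d)$ classes of points with equal membership patterns (Aschenbrenner et al., 2016, Theorem 1.1, in dual form).

From now on $\mathcal G$ is a fixed admissible class. Hidden constants may depend on $h$ and $\mathcal G$ unless we call them absolute. Logarithms are binary, $\|\cdot\|$ is the maximum norm, and cubes are closed and axis-parallel. We write $[k]=\{1,\dots,k\}$, $e_j$ for the unit vectors, and $\mathbf 1$ for the vector of ones.

## 3 Binary Examples Can Measure Weights

In this section we design sets of examples that force a sum of weights to be near a prescribed vector. We start from a standard type of estimate (cf. Yomdin and Comte, 2004).

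**Lemma 1** *There is an integer $C$ such that, when a cube is cut into $N^h$ equal closed cells, each $g\in\mathcal G$ is non-constant on at most $CN^{h-1}$ cells.*

**Proof:** In each such cell choose a face of least dimension on which $g$ is non-constant. If it is an edge, it contains an endpoint of a component of $g^{-1}(1)$ on the line through that edge. Otherwise $g$ has a constant value $d$ on the relative boundary of the face. Then a component of $g^{-1}(1-d)$, taken within the affine hull of the face, lies in the relative interior of the face.

By (F1), each affine hull accounts for $O(1)$ chosen faces. There are $O(N^{h-1})$ such hulls, and a face lies in at most $2^h$ cells. □

Put $\kappa=4(C+1)$. Let $A_M$ be the set of vectors in $[-2M,2M]^h$ with odd integer coordinates. The *tiles* $c+a+[-1,1]^h$, $a\in A_M$, cover the *window* $c+[-2M,2M]^h$. We say that $g$ *shows* a pattern $f:A_M\to\{0,1\}$ at $c$ if, for each $a$, the corresponding tile contains a point where $g$ equals $f(a)$. If $g$ shows $Q$ at $c$, then $c$ is an *$M$-corner* of $g$.

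**Lemma 2** *Let $M>\kappa$ and $g\in\mathcal G$.*

*(i) If $g$ shows the constant 0 at $c$ and the constant 1 at $c'$, then $\|c-c'\|>M$.*

*(ii) The distance between two $M$-corners of $g$ is either at most $\kappa$ or greater than $M$.*

**Proof:** A cube of side 4 inside a window contains a tile. Hence no cube of side $\kappa$ can lie in two windows that prescribe opposite constant values on the tiles inside it. Otherwise $g$ would be non-constant on all its $(C+1)^h$ cells of side 4, contrary to lemma 1.

If (i) fails, $c+[0,\kappa]^h$ is such a cube. If (ii) fails, we may assume that $\|c-c'\|\le M$ and $c'_j-c_j>\kappa$ for some $j$. Take the cube of side $\kappa$ whose lowest vertex has $j$-th coordinate $c_j$ and $i$-th coordinate $\max(c_i,c'_i)$ for $i\ne j$. It lies in both windows. The corner $c$ prescribes 1 on it, and $c'$ prescribes 0. □

For $M>\kappa$, let $B(M)$ be the largest number of $M$-corners, pairwise more than $\kappa$ apart, that a member of $\mathcal G$ can have. The sets of $M$-corners belong to a definable family. By lemma 2(ii), corners more than $\kappa$ apart lie in different components of such a set. Thus $B(M)$ is finite by (F1). It is positive by (G3), and it does not increase with $M$.

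We now **fix** $M>\kappa$ so large that $B(M')=B(M)$ for all $M'\ge M$. We write $B=B(M)$ and call $M$-corners simply *corners*. The next lemma shows that $B$ corners can be made arbitrarily sharp, with witnesses of their distinctness.

**Lemma 3** *There are bits $d_{ij}$, $1\le i<j\le B$, with the following property. For every finite $Y\subset\mathbb Z^h$ there are $g\in\mathcal G$ and vectors $c_1,\dots,c_B$ and $o_{ij}$ such that, for all $y\in Y$,*
$$g(c_i+y)=Q(y),\qquad g(o_{ij}+c_i+y)=d_{ij},\qquad g(o_{ij}+c_j+y)=1-d_{ij}.$$

**Proof:** We may let the bits depend on $Y$, because one choice then works for arbitrarily large cubes of integer points centred at 0.

Put $N=(B+1)C+1$ and let $M'$ be a large multiple of $MN$. Take $g$ with $M'$-corners $c_1,\dots,c_B$ that are pairwise more than $\kappa$, and hence more than $M'$, apart. Shrink the space by the factor $M/M'$. The points $c_i$ are now more than $M$ apart, and each cube $c_i+[-2M,2M]^h$ is covered by small tiles of side $2M/M'$. By lemma 1,
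$$g(c_i+y)=Q(y)\quad\text{for }y\in[-2M,2M]^h\text{ outside a set of measure }O(1/M').\tag{1}$$

Fix $i<j$ and put $\Delta=c_j-c_i$. Cut each cube $a+[-1,1]^h$, $a\in A_M$, into $N^h$ cells. Since $(B+1)CN^{h-1}<N^h$, there is a cell $S_a$ such that $g$ is constant on each of the sets $c_i+l\Delta+S_a$, $l=0,\dots,B$. For $l=0$ the value is $Q(a)$, because this set contains a small tile.

If the value were $Q(a)$ for all $a$ and $l$, the points $c_i+l\Delta$ would be $B+1$ corners pairwise more than $\kappa$ apart. So for some $a$ and $l<B$ the values at $l$ and $l+1$ differ. Let $o_{ij}$ be $l\Delta$ plus the centre of $S_a$. Then $g$ takes opposite constant values on the cubes of radius $1/N$ around $o_{ij}+c_i$ and $o_{ij}+c_j$.

Choose $\delta>0$, independently of $M'$, with $\delta(Y+[0,1]^h)\subseteq[-1/N,1/N]^h$. For $\xi\in(0,1)^h$ and $y\in Y$ we have $Q(\delta(y+\xi))=Q(y)$. If $M'$ is large, some such $\xi$ puts all points $\delta(y+\xi)$ outside the exceptional sets in (1). The function $y\mapsto g(\delta(y+\xi))$ and the vectors $c_i/\delta$, $o_{ij}/\delta$ are as required. □

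We identify a binary input vector with the set of inputs equal to 1. Our training sets have special inputs $\mathsf c_1,\dots,\mathsf c_B$ and $\mathsf o_{ij}$, called *markers*. Every example contains exactly one $\mathsf c_i$, so the constant term of $\phi$ can be absorbed into the weights of these inputs.

A network is therefore a pair $(g,v)$, where $v$ assigns a vector in $\mathbb R^h$ to each input. Its answer on a set $S$ is $g(v(S))$, where $v(S)$ is the sum of the vectors in $S$. By (G1) we may *change coordinates*, replacing $(g,v)$ by $(g\circ L^{-1},Lv)$ for an invertible matrix $L$.

Some inputs will be given *nominal weights* $\nu\in\mathbb Z^h$, also extended additively to sets. Let $\mathcal C$ be a family of sets of such inputs. Let $S$ be a set of non-marker inputs disjoint from all its members, and let $y\in\mathbb Z^h$. Define
$$\begin{aligned}
T(\mathcal C,S,y)={}&\{(\{\mathsf c_i\}\cup U\cup S,\ Q(\nu(U)+y)) : i\in[B],\ U\in\mathcal C\},\\
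T(\mathcal C)={}&T(\mathcal C,\emptyset,0)\ \cup\ \{(\{\mathsf o_{ij},\mathsf c_i\}\cup U,\ d_{ij}) : i<j,\ U\in\mathcal C\}\\
&\cup\ \{(\{\mathsf o_{ij},\mathsf c_j\}\cup U,\ 1-d_{ij}) : i<j,\ U\in\mathcal C\}.
\end{aligned}$$

**Lemma 4** *Let $(g,v)$ be consistent with $T(\mathcal C)\cup T(\mathcal C,S,y)$. Suppose that there are $s>0$ and $b\in\mathbb R^h$ such that every $w\in sA_M\cup(sA_M-y)$ equals $\nu(U)$ for some $U\in\mathcal C$ with $\|v(U)-b-w\|\le s$. Then $\|v(S)-y\|\le\kappa s$.*

**Proof:** Rescale so that $s=1$. The examples $T(\mathcal C)$ make the points $c_i=v(\mathsf c_i)+b$ corners. By lemma 2(i), they also force these points to be more than $M$ apart. Put $z=v(S)-y$. The examples of $T(\mathcal C,S,y)$ with $\nu(U)\in A_M-y$ make every $c_i+z$ a corner.

By the maximality of $B$, each $c_i+z$ is within $\kappa$ of one of $c_1,\dots,c_B$. Taking $c_i$ with the largest $j$-th coordinate gives $z_j\le\kappa$. Taking the smallest gives $z_j\ge-\kappa$. □

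To apply lemma 4 we need a first family $\mathcal C$ whose actual weights form an approximate grid. With numerical inputs this would be immediate. For binary inputs we use Ramsey's theorem.

**Lemma 5** *There is $r_0$ such that for each integer $r\ge r_0$ there is $\omega$ with the following property. Give each input $(j,i)\in[h]\times[\omega]$ the nominal weight $e_j$ and an actual weight $v_{ji}\in\mathbb R^h$. Suppose that $g\in\mathcal G$ and $b\in\mathbb R^h$ satisfy*
$$g(b+v(S))=Q(\nu(S)-r\mathbf 1)\quad\text{for all }S\subseteq[h]\times[\omega].$$
*Then there is an invertible matrix $V$ such that every $a\in\{0,\dots,2r\}^h$ equals $\nu(S)$ for some $S$ with $\|V^{-1}v(S)-a\|\le1$.*

**Proof:** Let $C_1$ be a constant for (F2) that serves both for the sets $g^{-1}(1)$ together with all halfspaces of $\mathbb R^h$, and for their preimages under linear maps $\mathbb R^{h-1}\to\mathbb R^h$. Fix an integer $\beta>C_1(h+1)^h$, put $r_0=\beta^2$, and assume $\omega\ge2r+\beta$. For $F\subseteq[\omega]$, let $\Pi_F$ be the convex hull of the vectors $\pm v_{ji}$ with $j\in[h]$, $i\in F$.

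Let $|F|=r$, and fix $j\in[h]$ and any $\beta$ indices outside $F$. We claim that $\Pi_F$ has non-empty interior and that two of these indices $i,i'$ satisfy
$$v_{ji}-v_{ji'}\in2hr\,\Pi_F.\tag{2}$$

For each $a\in\{0,\dots,r-1\}^h$ choose a subset of $[h]\times F$ of nominal weight $a$, and let $z_a\in hr\,\Pi_F$ be its actual weight. Using $r$ further indices, choose sets $S_{l\tau}$ of nominal weight $r\mathbf 1-\tau e_l$, for $l\in[h]$ and $\tau\in[r]$. The function $y\mapsto g(b+v(S_{l\tau})+y)$ equals 1 at $z_a$ exactly when $a_l\ge\tau$. For each fixed index $i$, it equals 1 at $z_a+v_{ji}$ exactly when $(a+e_j)_l\ge\tau$. In both cases these $hr$ functions determine $a$.

If $\Pi_F$ lay in a hyperplane, (F2) would give $r^h\le C_1(hr)^{h-1}$, which is false. If the $\beta$ convex bodies $v_{ji}+hr\,\Pi_F$ were pairwise disjoint, at most $\beta^2\le r$ halfspaces would separate them. All points $z_a+v_{ji}$ would then have different membership patterns, giving $\beta r^h\le C_1((h+1)r)^h$. This is also false. Two of the bodies therefore meet, which proves (2).

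By taking a maximal set of indices no two of which satisfy (2), we cover the vectors $v_{ji}$, $i\notin F$, by fewer than $\beta$ translates of $2hr\,\Pi_F$. Put $\eta=1/(4hr)$. By comparison of volumes, each translate is covered by at most $(1+8hr/\eta)^h$ translates of $(\eta/2)\Pi_F$. Call $i,i'$ *$F$-close* if $v_{ji}-v_{ji'}\in\eta\Pi_F$ for all $j$. It follows that any $\beta'$ indices outside $F$ include two $F$-close ones, where $\beta'$ depends only on $h,\beta,r$.

Colour each $(r+2)$-subset of $[\omega]$ by two bits. The first tells whether its last two elements are close with respect to its first $r$ elements. The second tells whether its first two elements are close with respect to its last $r$ elements. For large $\omega$, Ramsey's theorem gives a homogeneous set $F^*$ of size $2r+\beta'$. Taking for $F$ its first $r$ elements, and then its last $r$ elements, shows that both bits are true on $F^*$.

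Let $i_0$ be the $(r+1)$-st element of $F^*$. Then $v_{ji}-v_{ji_0}\in\eta\Pi_{F^*}$ for all $j$ and all $i\in F^*$. Thus $\Pi_{F^*}\subseteq\Pi_{\{i_0\}}+\eta\Pi_{F^*}$, and comparison of support functions gives $(1-\eta)\Pi_{F^*}\subseteq\Pi_{\{i_0\}}$.

Consequently the matrix $V$ with columns $v_{1i_0},\dots,v_{hi_0}$ is invertible, and $\|V^{-1}v_{ji}-e_j\|\le2\eta$ for $i\in F^*$. Given $a$, choose $S\subseteq[h]\times F^*$ of nominal weight $a$. It has at most $2hr$ elements, so its error is at most $4hr\eta=1$. □

## 4 Training a Network with Few Inputs Is Hard

In this section we prove the main result. An instance of the *constraint satisfaction problem* (CSP) has $K$ variables with values in $\{0,\dots,D-1\}$, where $D\ge2$, and $m$ constraints. A constraint names two variables, possibly equal, and a non-empty set of allowed pairs of values. The question is whether one assignment satisfies all constraints.

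**Theorem 1** *Let $h\ge2$ and let $\mathcal G$ be admissible, for example the class of the unrestricted sigmoid network. A CSP instance can be transformed in polynomial time into an equivalent instance of $\mathrm{TP}(\mathcal G)$ with*
$$n\le\frac{12K}{h}+288\log D+O(1)\ \text{ binary inputs and }\ t=O\big((K+m)D^4\log D\big)\ \text{ examples.}$$

We derive it from a statement about sums. Put $p=\lfloor h/2\rfloor$. A *list system* has unknowns $\alpha_1,\dots,\alpha_k\in\mathbb Z^p$ and conditions of the form
$$\Big(\sum_{i\in I}\alpha_i\Big)_P\in\mathcal L.\tag{3}$$
Here $I\subseteq[k]$, the subscript denotes restriction to a set $P\subseteq[p]$ of one or two coordinates, and $\mathcal L\subset\mathbb Z^P$ is a non-empty finite list. Every entry $\alpha_{i\pi}$ must have a condition of its own, with $I=\{i\}$ and $P=\{\pi\}$. Let $\lambda$ be the total length of the lists. Let $\rho\ge2$ bound all $|I|$ and the absolute values of all listed numbers.

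**Theorem 2** *A list system can be transformed in polynomial time into an equivalent instance of $\mathrm{TP}(\mathcal G)$ with $n\le2k+144\log\rho+O(1)$ and $t=O(\lambda\log\rho)$.*

**Proof of theorem 1:** Arrange the variables, with dummies if necessary, as the entries of $\lceil K/p\rceil$ vectors $\alpha_i$. Introduce equally many vectors $\alpha'_i$. With $\mathcal D=\{0,\dots,D-1\}$, impose
$$\alpha_{i\pi}\in\mathcal D,\qquad\alpha'_{i\pi}\in D\cdot\mathcal D,\qquad\alpha_{i\pi}+\alpha'_{i\pi}\in(D+1)\cdot\mathcal D.$$
These conditions force $\alpha'_i=D\alpha_i$. The base-$D$ digits of $(\alpha_i+\alpha'_{i'})_{\{\pi,\pi'\}}$ then include both $\alpha_{i\pi}$ and $\alpha_{i'\pi'}$. So a constraint on these two variables becomes a condition (3) with a list of length at most $D^4$. Apply theorem 2 with $k=2\lceil K/p\rceil$ and $\rho=D^2$, and use $p\ge h/3$. □

As a small example, let $h=2$ and $D=3$. The constraint $\alpha_1\ne\alpha_2$ becomes $\alpha_1+\alpha'_2\in\{1,2,3,5,6,7\}$. The network will store $\alpha_1$ in the two weights of one input, as a fixed multiple of $(\alpha_1,-\alpha_1)$ in suitable coordinates.

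**Proof of theorem 2:** Define the constants
$$\Gamma=4M+h^3,\quad q=2^{h(\Gamma+2)},\quad E=(q+1)(q+2)\kappa,\quad\Lambda=2hE,\quad r=\max(r_0,2M+\Lambda),$$
and take $\omega$ from lemma 5. These constants, $B$ and the bits $d_{ij}$ are built into the reduction.

Let $R$ be the least power of $q^q$ with $R\ge\rho^2$. Define $\ell$ by $q^\ell=R^4$, so that $q$ divides $\ell$. Put
$$\theta_i=\Lambda R^i\quad(i=1,\dots,4),\qquad\zeta=\rho\kappa\theta_3.$$
We may assume that $\rho$ exceeds any given constant. Then each quantity $O(\rho)$ below is smaller than $R$, and each quantity $O(\zeta)$ is smaller than $\theta_4$.

*The inputs.* Besides the markers, we take the inputs of lemma 5 and an input $*$ of nominal weight $-r\mathbf 1$. Let $\mathcal C_0$ consist of all sets $S\cup\{*\}$ with $S\subseteq[h]\times[\omega]$.

The remaining inputs form *registers*. A register $X$ is a pair of inputs $X^+,X^-$. There are $k$ *free* registers $Z_1,\dots,Z_k$. Every other register is *fixed*: it has a nominal weight $\nu(X)$, and $\nu(X^\pm)=\pm\nu(X)$. We list the fixed registers together with equations that their nominal weights satisfy.

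1. For each $j\in[h]$ there are registers $X_{ji}$, $0\le i\le\ell$, of nominal weight $\Lambda q^ie_j$, and registers $Y_{ji}$, $0\le i<\ell$. Let $H$ be the Sylvester–Hadamard matrix of order $q$. Its entries are $\pm1$, and $H^2$ is $q$ times the identity. For every multiple $i$ of $q$ with $0\le i<\ell$, the equations are
$$\begin{aligned}(Y_{ji},\dots,Y_{j,i+q-1})^\top&=H\,(X_{ji},\dots,X_{j,i+q-1})^\top,\\(X_{j,i+1},\dots,X_{j,i+q})^\top&=H\,(Y_{ji},\dots,Y_{j,i+q-1})^\top.\end{aligned}$$
The first line defines the nominal weights of the $Y_{ji}$.

2. Each $X_{ji}$ has $\Gamma$ *copies*, each with an equation saying that it equals $X_{ji}$.

3. For $d=0,1,2,3$ and $0\le i\le4\log R$ there are registers $G_{di},G'_{di}$ of nominal weight $\Lambda2^i(1^d,2^d,\dots,h^d)$. The equations are $G'_{di}=G_{di}$ and, for $i<4\log R$, $G_{d,i+1}=G_{di}+G'_{di}$. One more equation says that $G_{d,4\log R}$ is the sum over $j$ of $j^d$ distinct copies of $X_{j\ell}$.

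Items 1 and 2 have at most $h(\Gamma+2)(\ell+1)=4\log R+O(1)$ registers. Item 3 has $32\log R+O(1)$. Since $\log R\le2\log\rho+O(1)$, the bound on $n$ follows.

*The examples.* We put $T=T_1\cup T_2\cup T_3$. Each equation above can be written as a signed sum of distinct registers equal to zero. Its *input set* contains $X^+$ or $X^-$ according to the sign of $X$. The set $T_1$ is the union of:

- $T(\mathcal C_0)$;
- $T(\mathcal C_0,\{X^+,X^-\},0)$ for every register $X$, fixed or free;
- $T(\mathcal C_0,S,0)$ for the input set $S$ of every equation;
- $T(\mathcal C_0,\{X_{j0}^+\},\Lambda e_j)$ for $j\in[h]$.

Let $\mathcal C_1$ contain, for each $a\in A_M$, one set of nominal weight $\theta_3a$ formed from the copies of nominal weights $\theta_3e_j$. The set $T_2$ is the union of $T(\mathcal C_1)$ and all $T(\mathcal C_1,\{Z_i^+\},0)$.

The set $T_3$ needs some preparation. Let $J\subseteq[h]$ with $1\le|J|\le4$, and let $w\in\mathbb Z^J$ with $\|w\|\le(2M+2)\zeta$. Let $f$ be the polynomial of degree below $|J|$ with $f(j)=w_j$ on $J$, and put $\hat w=(f(1),\dots,f(h))$. The vector $\hat w$ and the coefficients of $f$ depend linearly on $w$ and have size $O(\zeta)$.

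Round the coefficients to integer multiples of $\Lambda$ and write the multipliers in binary. This gives a set of inputs $G_{di}^\pm$ whose nominal weight is within $O(1)$ of $\hat w$. Call $s=\Lambda q^i$ a *scale* if $\theta_1\le s\le\zeta$. For a scale $s$ and $a\in A_M$, we add inputs from the copies to obtain a set $U(J,s,w,a)$ whose nominal weight is within $O(1)$ of
$$\hat w+\sum_{j\in J}s\,a_je_j+\sum_{j\notin J}\theta_4(a_j+2M)e_j.\tag{4}$$

Now consider a condition (3). Put $J=\{2\pi-1,2\pi:\pi\in P\}$. For $\alpha\in\mathbb Z^P$, let $\tilde\alpha\in\mathbb Z^J$ have the entries $\alpha_\pi$ and $-\alpha_\pi$ in positions $2\pi-1$ and $2\pi$. Put $\tilde{\mathcal L}=\{\theta_2\tilde\alpha:\alpha\in\mathcal L\}$.

We cover the complement of $\tilde{\mathcal L}$ in the manner of a Whitney decomposition. A *probe* is a scale $s$ together with a point $y\in(s\mathbb Z)^J$ such that
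$$\|y\|\le2\zeta,\qquad12Ms\le\operatorname{dist}(y,\tilde{\mathcal L})\le14Mqs.\tag{5}$$
Every probe has a sign $\epsilon\in\{+,-\}$ with the property
$$\text{each }b\in\tilde{\mathcal L}\text{ has a coordinate }j\in J\text{ with }\epsilon(b_j-y_j)\le-4Ms.\tag{6}$$
Otherwise there would be $b,b'\in\tilde{\mathcal L}$ with $b_j>y_j-4Ms$ and $b'_j<y_j+4Ms$ for all $j$. Then all coordinates of $b'-b$ are below $8Ms$. They come in opposite pairs, so $\|b'-b\|<8Ms$. This gives $\|b-y\|<12Ms$, contrary to (5).

Choose such a sign and put $S^\epsilon=\{Z_i^\epsilon:i\in I\}$. For every condition, each of its probes, and every $a\in A_M$, the set $T_3$ contains the two examples
$$\big(\{\mathsf c_1\}\cup U(J,s,2Ms\mathbf 1,a),\ 1\big),\qquad\big(\{\mathsf c_1\}\cup S^\epsilon\cup U(J,s,2Ms\mathbf 1-\epsilon y,a),\ 0\big).\tag{7}$$

By (5), each list element accounts for $O(1)$ probes at each of the $O(\log\rho)$ scales. The sets $T_1,T_2$ have $O(k+\log\rho)$ examples, and $k\le\lambda$. Hence $t=O(\lambda\log\rho)$. All numbers have $O(\log\rho)$ bits, and the construction takes polynomial time.

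*From a solution to a network.* Suppose first that $\alpha_1,\dots,\alpha_k$ solve the list system. Put $\nu(Z_i^\pm)=\pm\theta_2\tilde\alpha_i$, with last coordinate 0 if $h$ is odd. We check that every example without a marker $\mathsf o_{ij}$ is labelled by the value of $Q$ at the nominal weight of its non-marker inputs.

For $T_1$ this holds because the nominal weights satisfy the equations. For $T_2$ it holds because $\|\nu(Z_i^+)\|\le\rho\theta_2<\theta_3$, so adding $\nu(Z_i^+)$ changes no sign in $\theta_3a$.

In the first example of (7), the coordinates in $J$ are at least $s-O(1)>0$, and the others are at least $\theta_4-O(\zeta)>0$. In the second example we have $\nu(S^\epsilon)_J=\epsilon b$ for some $b\in\tilde{\mathcal L}$. The coordinate supplied by (6) is therefore at most
$$-4Ms+2Ms+(2M-1)s+O(1)<0.$$

Apply lemma 3 to the set $Y$ of nominal weights of the non-marker parts of all examples. Give the markers the weights $c_i$ and $o_{ij}$, and give all other inputs their nominal weights. This network is consistent with $T$.

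*From a network to a solution.* Conversely, let $(g,v)$ be consistent with $T$. Write $v(X)$ for $v(X^+)$. Lemma 5 applies with $b=v(\mathsf c_1)+v(*)$, and we change coordinates by $V^{-1}$. Since $r\ge2M+\Lambda$, lemma 4 now applies to every part $T(\mathcal C_0,S,y)$ of $T_1$, with $s=1$ and $b=v(*)+r\mathbf 1$.

It follows that $\|v(X^+)+v(X^-)\|\le\kappa$ for every register, and that an equation with $l$ terms holds for the actual weights with error at most $(l+1)\kappa$. Substituting the first line of item 1 into the second, we obtain
$$\|v(X_{j,i+1})-q\,v(X_{ji})\|\le E.\tag{8}$$
We also have $\|v(X_{j0})-\Lambda e_j\|\le\kappa$. Hence
$$\|q^{-\ell}v(X_{j\ell})-\Lambda e_j\|\le\kappa+\frac{E}{q-1}\le E.$$

The matrix with columns $v(X_{j\ell})/\theta_4$ thus differs from the identity by at most $hE/\Lambda=\frac12$ in operator norm. Change coordinates by its inverse. The errors in the equations, in (8), and in $v(X^+)+v(X^-)=0$ at most double. Moreover, $v(X_{j\ell})=\nu(X_{j\ell})$ now holds exactly.

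Reading (8) downwards from $i=\ell-1$, each step divides the previous error by $q$ and adds $O(1)$. So all $X_{ji}$ and their copies have actual weights within $O(1)$ of their nominal weights. The same then holds for $G_{d,4\log R}$ and, by halving, for all $G_{di}$. A set of inputs taken from these registers has $O(\log\rho)$ elements. Therefore:

- $v(U(J,s,w,a))$ is within $\theta_1$ of the vector (4);
- each member of $\mathcal C_1$ has actual weight within $\theta_1$ of its nominal weight.

Lemma 4, applied to $T_2$ with $s=\theta_3$ and $b=0$, gives $\|v(Z_i)\|\le\kappa\theta_3$.

Consider a condition (3) and put $x=\big(\sum_{i\in I}v(Z_i)\big)_J$, so that $\|x\|\le\zeta$. We claim that
$$\operatorname{dist}(x,\tilde{\mathcal L})<13M\theta_1.\tag{9}$$
Suppose not. The distance is at most $2\zeta$, so there is a scale $s$ with $13Ms\le\operatorname{dist}(x,\tilde{\mathcal L})<13Mqs$. Choose $y\in(s\mathbb Z)^J$ with $\|x-y\|\le s$. Then (5) holds, and $(s,y)$ is a probe.

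For the moment, divide the coordinates in $J$ by $s$ and the others by $\theta_4$. By (4), the positive examples in (7) make $g$ show the constant 1 at some point, and the negative ones make it show the constant 0 at another point. Before rescaling, the difference between these points is $v(S^\epsilon)-\epsilon\hat y$.

The coordinates of this vector in $J$ have absolute value at most $s+2\kappa\rho\le2s$. The others have absolute value $O(\zeta)<\theta_4$. After rescaling, the two points are therefore at distance at most 2. This contradicts lemma 2(i) and proves (9).

Let $\alpha_{i\pi}$ be the integer nearest to $v(Z_i)_{2\pi-1}/\theta_2$. Applying (9) to the condition of this single entry gives
$$\big|\,v(Z_i)_{2\pi-1}/\theta_2-\alpha_{i\pi}\big|<13M/R.\tag{10}$$
For any condition (3), inequalities (9) and (10) show that the integer vector $(\sum_{i\in I}\alpha_i)_P$ is within $13M(\rho+1)/R<1$ of an element of $\mathcal L$. It therefore equals that element, and the list system is solved. □

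## 5 The Cost of Solving Inequalities Is Hard to Avoid

We now compare theorem 1 with the algebraic method. The following upper bound is a routine combination of known tools.

**Theorem 3** *There is an absolute constant $c$ such that, for $t\ge n\ge h$, the sigmoid training problem can be decided in time $t^{chn}$, and the set of consistent weights has at most $t^{chn}$ connected components.*

**Proof:** As in Šíma (1996), substitute $\xi_{ji}=e^{w_{ji}}>0$ and clear the positive denominators. Each example becomes a polynomial inequality of degree at most $h(n+1)+1$ in $h(n+2)+1$ variables, with coefficients 0 and 1.

Feasibility of $s$ such inequalities of degree $d$ in $l$ variables can be decided in time $(sd)^{O(l)}$ (Renegar, 1992). Their solution set has $(sd)^{O(l)}$ components (Basu et al., 2006, Chapter 7). Both hidden constants are absolute, and the substitution is a homeomorphism. □

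By theorem 1, a substantial improvement of this algorithm would carry over to basic combinatorial problems.

**Corollary 1** *Let $\mathcal G$ be admissible and $\varepsilon>0$.*

*(a) If $\mathrm{TP}(\mathcal G)$ is decidable in time $O((n+t)^{\varepsilon hn})$, then cliques of size $K\ge h\log D$ in $D$-vertex graphs can be detected in time $D^{2200\varepsilon K+O(1)}$.*

*(b) If $\mathrm{TP}(\mathcal G)$ is decidable in time $2^{O(n)}$, then FPT = W[1].*

*(c) The 3-colourability of $N$-vertex graphs reduces in polynomial time to $\mathrm{TP}(\mathcal G)$ with $n=O(N/\log N)$. In particular, $\mathrm{TP}(\mathcal G)$ is NP-hard.*

*(d) The same problem reduces in time $2^{O(\sqrt N)}$ to $\mathrm{TP}(\mathcal G)$ with $n\le500\sqrt{N/h}+O(1)$. Thus, for $\gamma\ge1$, training in time $2^{O(n^\gamma)}$ would decide 3-colourability in time $2^{O(N^{\gamma/2})}$.*

**Proof:** Clique detection is a CSP with $K\le D$ variables and fewer than $D^2$ constraints. For large $D$ and $K\ge h\log D$, theorem 1 gives $n+t\le D^7$ and $hn\le301K$. This proves (a).

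The algorithm in (b) would detect cliques of any size $K$ in time $2^{O(K)}D^{O(1)}$, and this problem is W[1]-complete (Downey and Fellows, 1995).

For (c) and (d), use the standard grouping of vertices into blocks of size $L$ (see Lokshtanov et al., 2018). The colourings of the blocks form a CSP with $D=3^L$, $K=\lceil N/L\rceil$ and $m\le K^2$. Take $L=\lceil\log N\rceil$ and $L=\lceil\sqrt{N/h}\,\rceil$, respectively. □

For $K=\lceil\sqrt D\,\rceil$, part (a) uses only training sets of size polynomial in $n$. If detecting such cliques needs time $D^{\Omega(K)}$, then the exponent in theorem 3 is optimal already for these sets, up to a factor independent of $h$.

The logarithmic term in theorem 1 is needed only because the inputs are binary.

**Corollary 2** *If integer inputs are allowed, theorem 2 holds with $n=k+O(1)$, and theorem 1 holds with $n\le6K/h+O(1)$. In particular, training is then W[1]-hard with parameter $n$.*

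**Proof:** Apply the following linear map to all examples. Keep the markers, replace each pair $Z_i^+,Z_i^-$ by its difference, and replace all other inputs by the $h$ coordinates of their total nominal weight. A network consistent with the new examples gives, by composition, one consistent with the old examples. Conversely, the network that we built from a solution factors through this map. □

Choosing one number from each of $k$ lists so that the sum is zero is also a list system. For lists of $D$ numbers of size at most $D^k$, corollary 2 gives $k+O(1)$ integer inputs and $O(k^2D\log D)$ examples. If this $k$-SUM problem needs time $D^{k/2-o(1)}$, as assumed by Myrisiotis (2027) for arbitrarily large even $k$, then training in the corresponding fixed dimensions needs time $t^{n/2-O(1)}$.

The second bound of theorem 3 is sharp without any hypothesis. Auer et al. (1996) found exponentially many local minima of the error of a single neuron. Here we count separate regions of perfect classification.

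**Theorem 4** *There is an absolute constant $c'>0$ with the following property. For every $h\ge2$, all sufficiently large $n$ and all $n^2\le t\le2^n$, there is a set of at most $t$ binary examples whose consistent sigmoid weights form at least $t^{c'hn}$ connected components.*

**Proof:** Apply theorem 1 to the CSP with no constraints, $K=\lfloor hn/36\rfloor$ and $D=\lfloor t^{1/900}\rfloor$. For large $n$ it uses at most $n$ inputs and $t$ examples. Add unused inputs to reach $n$.

For consistent weights, let $v$ assign to each input its $h$ outgoing weights, with the biases absorbed as before. The proof of theorem 2 shows that the vectors $v(X_{j\ell})/\theta_4$ form a basis, and (10) refers to coordinates in this basis. These coordinates depend continuously on the weights. Since $13M/R<\frac12$, the decoded solution is constant on each component.

The network built from a solution decodes to that solution, because coordinates relative to this basis are unchanged when the affine map inside $g$ is absorbed into the weights. There are therefore at least $D^K\ge t^{c'hn}$ components. □

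## 6 Conclusions

We have shown that training a sigmoid network with any fixed number $h\ge2$ of hidden nodes is hard without a restriction on its weights, and that a constant fraction of all its weights can hold independent variables over a large domain. The algebraic running time $t^{O(hn)}$ thus has an optimal exponent, up to an absolute factor, provided that clique search needs an exponent linear in the size of the clique. The corresponding bound on the number of solution components is optimal unconditionally.

The results concern the worst case, and the additive constants supplied by Ramsey's theorem are very large. The proof does not cover a number of hidden nodes that grows with $n$. It also leaves open the exact constant in the exponent, and whether $O(n)$ examples can always be handled in time $2^{O(n)}$.
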